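# Crowdsourcing the Whole Tournament: Optimal Elicitation of Every Pairwise Voting Rule

Claude

*Autonomous unpublished manuscript*

When a crowd both proposes and judges ideas, the number of ideas $m$ can be as large as the number of participants $n$, and nobody can be asked to read them all. Lee, Goel, Aitamurto and Landemore [2014] showed that approximate Borda and Condorcet winners can still be found with logarithmically many comparisons per participant. They interpreted their approximations in a way that makes sense for any rule: the output would have won if an $\epsilon$ fraction of the comparisons involving each idea had been different. Their timing data also suggested that short rankings may be cheaper than separate comparisons.

This leaves two questions. Is cheap elicitation special to those two rules? And how much is a short ranking really worth? We answer both by determining the cost of learning the table of pairwise margins, with no assumption on the preferences.

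Suppose that each task asks a random participant to rank $k$ ideas. We want every idea's margins to within $\epsilon$, apart from at most $s$ exceptions per idea. We show that, up to logarithmic factors,
$$\frac{m}{k\epsilon^2}+\frac{m^2}{k^2\epsilon^2(1+s\epsilon^2)}\tag{1}$$
tasks are necessary and sufficient, for $m^{-1/2}\le\epsilon\le1/13$ and $s\le m/100$. The algorithm runs in polynomial time.

As a consequence, *every* voting rule that depends only on pairwise margins can be approximated in the sense of Lee et al. with $\tilde O(m/\epsilon^4)$ comparisons. This is the order that they state for the Condorcet winner alone. One set of comparisons serves all rules, and when $m=n$ each participant makes $O(\log m)$ of them. For this purpose, a ranking of $k$ ideas is worth about $k^2$ separate comparisons until $k$ reaches $1/\epsilon^2$, and about $k/\epsilon^2$ afterwards.

We also locate two limits. If the comparisons are chosen in advance, learning the table takes $\Omega(m^2)$ of them. If the altered comparisons must again form rankings, then maximin, Schulze and ranked pairs cost $\tilde\Theta(\sqrt m)$ comparisons per participant when $m=n$.

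The closest earlier work is Lee [2015], which also treats all pairwise rules and gives privacy and incentive guarantees that we do not address. Estimating the table entry by entry, however, takes on the order of $m^2$ single comparisons. Sampling whole ballots [Dey and Bhattacharyya 2015] is cheap in total, but it requires someone to rank everything. Rankings of small subsets are studied by Bentert and Skowron [2020], Halpern et al. [2024] and Ouaguenouni et al. [2026]. Ailon et al. [2014] give near-linear query bounds for approximating the Kemeny objective, and Dey [2017] gives quadratic lower bounds for exact tournament solutions.

For $k=2$, near-linear bounds on the error *averaged over the whole table* follow from known matrix estimation methods [Hazan et al. 2012][Chatterjee 2015]. Such bounds may be wrong about a few ideas entirely, including the winner. To our knowledge, the guarantee for each idea, the dependence on $k$ and $s$, and the matching lower bound are new. We borrow the logarithmic factorization of a ranking from Hazan et al. [2012] and the log-determinant potential from Christiano [2014]. The device of measuring a few poorly predicted rows in full comes from adaptive matrix completion and lifelong learning [Krishnamurthy and Singh 2013][Balcan et al. 2015].

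## 1. AN ADAPTIVE SAMPLING ALGORITHM

Let $C$ be the set of ideas. Each participant ranks $C$. The *margin* $w(x,y)$ is the fraction of participants who prefer $x$ to $y$, minus the fraction who prefer $y$ to $x$. A *table* is an antisymmetric $m\times m$ matrix with entries in $[-1,1]$. A *pairwise rule* is any function of the table $w$. Examples are Borda, Copeland, Kemeny, Slater, Nanson, Baldwin, maximin, Schulze and ranked pairs.

A *task of size $k$*, where $2\le k\le m$, draws a participant uniformly at random, with replacement, and obtains their ranking of at most $k$ chosen ideas. An *$\epsilon$-outcome* of a pairwise rule is an outcome that it produces after at most $\epsilon n(m-1)$ of the individual comparisons involving each idea are changed. A table is *$(\epsilon,s)$-accurate* if at most $s$ entries in each row differ from $w$ by more than $\epsilon$.

We handle both notions through the loss $\phi_\epsilon(z)=\max(|z|-\epsilon,0)^2$. The notation $\tilde O$ hides polylogarithmic factors in $m$, $1/\epsilon$ and $1/\delta$.

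Algorithm 1 compares ideas with a few randomly chosen reference ideas and predicts the remaining margins. Ideas whose predictions fail a test supply the reference rows of the next round.

---

**ALGORITHM 1:** Eliciting the table of margins

**Input**: $m$ ideas, a task size $k$, parameters $\epsilon,\theta,\delta$
**Output**: A table
$R=C$;
**while** $R\ne\emptyset$ **do**
  Sample $x_1,\dots,x_\ell\in R$ and $y_1,\dots,y_\ell\in C$ independently and uniformly;
  Measure $a_\alpha(y)\approx w(x_\alpha,y)$ for all $\alpha\le\ell$ and $y\in C$;
  Measure $b_\beta(x)\approx w(x,y_\beta)$ for all $\beta\le\ell$ and $x\in R$;
  Sample $i,j\in\{1,\dots,\ell\}$ independently and uniformly;
  Set $r_x(y)=\mathrm{Predict}_{i,j}(x,y)$ for all $x\in R$ and $y\in C$;
  Test each $r_x$ with $x\in R$, and remove from $R$ the ideas that pass;

**return** a table $v$ with $\frac1m\sum_y\phi_\epsilon(v(x,y)-r_x(y))\le\theta$ for every $x$ (or $v=0$ if none exists);

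---

Set $\eta=\epsilon/10$. Let $\ell$ be the least integer with $\ell\ge6800h^2/\theta$, where $h=\lceil\log_2 2\ell\rceil$. Thus $\ell=O(\theta^{-1}\log^2(1/\theta))$.

*Measuring.* To measure all margins between two lists of ideas, cut each list by position into groups of at most $\lfloor k/2\rfloor$. The sets $C$ and $R$ are listed in a fixed order. Give each pair of groups to a fresh panel of $q$ random participants, and record the empirical margins. By Hoeffding's inequality, we can take $q=O(\epsilon^{-2}\log(1/\theta))$ so that each measurement errs by more than $\eta$ with probability at most $\theta/(2000\ell^2)$.

*Predicting.* Let $\mathcal X$ be the set of positive definite matrices with unit diagonal, indexed by $1,\dots,\ell,1',\dots,\ell'$. Write $X[\alpha,\beta]=2h\,X(\alpha,\beta')$. Put $z_j=y$, and $z_\beta=y_\beta$ for $\beta\ne j$. Among the $X\in\mathcal X$ satisfying
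$$|X[\alpha,\beta]-a_\alpha(z_\beta)|\le2\eta\quad(\alpha<i,\ \beta\le\ell),\qquad |X[i,\beta]-b_\beta(x)|\le4\eta\quad(\beta<j),\tag{2}$$
take the one with largest determinant. Then $\mathrm{Predict}_{i,j}(x,y)$ is $X[i,j]$, truncated to $[-1,1]$. It is $0$ if no such $X$ exists.

*Testing.* In one trial, draw $\ell$ fresh uniform ideas $y$ and measure their margins $\hat w(x,y)$ against all $x\in R$. The idea $x$ passes the trial if the average of $\phi_{3\epsilon/4}(r_x(y)-\hat w(x,y))$ is at most $\theta/2$. It passes the test if it passes a majority of $O(\log(m/\delta))$ independent trials.

THEOREM 1.1. *Let $\epsilon,\delta\in(0,1)$ and $\theta\in(0,1/2]$. With probability at least $1-\delta$, the table returned by Algorithm 1 satisfies*
$$\frac1m\sum_y\phi_{2\epsilon}(v(x,y)-w(x,y))\le4\theta\qquad\text{for every idea }x.$$
*In expectation, the algorithm uses $O(\log m)$ rounds, polynomial time, and*
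$$O\!\left(\Big(\frac mk+\log m\Big)\Big(1+\frac1{k\theta}\Big)\frac1{\epsilon^2}\log\frac m\delta\,\log^3\frac1\theta\right)\text{ tasks.}$$

COROLLARY 1.2. *With probability at least $1-\delta$, a single run yields an $\epsilon$-outcome of every pairwise rule. The expected number of tasks of size $k$ is $\tilde O(\frac m{k\epsilon^2}+\frac m{k^2\epsilon^4})$. For $k=2$ it is $O(\frac m{\epsilon^4}\log\frac m\delta\log^3\frac2\epsilon)$.*

PROOF. Run the algorithm with $\epsilon/16$ in place of $\epsilon$ and with $\theta=(\epsilon/16)^2$. By Cauchy–Schwarz, each row of $v$ has mean absolute error at most $\epsilon/8+\sqrt{4\theta}=\epsilon/4$. Round each margin to the nearest value attainable with $n$ votes. This at most doubles its error, since the true margin is attainable. Call the result $v'$.

Turning $w$ into $v'$ takes $n|v'(x,y)-w(x,y)|/2$ changes on the pair $\{x,y\}$. At most $\epsilon nm/4\le\epsilon n(m-1)$ changes involve any one idea. Now apply each rule to $v'$. ∎

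If a rule is defined only on the tables of profiles of $n$ rankings, take for $v'$ any such table whose rows are within mean absolute distance $\epsilon/4$ of those of $v$. One exists, namely $w$. The same bound holds, although finding $v'$ may be slow.

COROLLARY 1.3. *An $(\epsilon,s)$-accurate table can be found with probability at least $1-\delta$, using an expected number of tasks within a polylogarithmic factor of (1).*

PROOF. If $s\epsilon^2\le1$, measure all margins, using $O(m^2/k^2)$ panels of size $O(\epsilon^{-2}\log(m/\delta))$. Otherwise run the algorithm with $\epsilon/4$ and $\theta=s\epsilon^2/(16m)$. Each row then has total $\phi_{\epsilon/2}$-loss at most $s\epsilon^2/4$, and each entry with error above $\epsilon$ contributes more than $\epsilon^2/4$. ∎

The proof of Theorem 1.1 uses three lemmas. The first is the only place where transitivity of preferences is used.

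LEMMA 1.4. *For any ideas $x_1,\dots,x_\ell,y_1,\dots,y_\ell$, some $X^*\in\mathcal X$ has $\det X^*\ge4^{-\ell}$ and $X^*[\alpha,\beta]=w(x_\alpha,y_\beta)$ for all $\alpha,\beta$.*

PROOF. Fix a participant. Label the distinct ideas in the list with binary strings of length $h$, in increasing order from best to worst. Take an orthonormal vector $e_\sigma$ for each binary string $\sigma$. For an idea $x$ with label $c_1\cdots c_h$, put
$$u_x=\sum_{t=1}^h(-1)^{c_t}e_{c_1\cdots c_t},\qquad u'_x=\sum_{t=1}^h e_{c_1\cdots c_{t-1}(1-c_t)}.$$
Both vectors have squared norm $h$. Only the first position where two labels differ contributes to $\langle u_x,u'_y\rangle$. This product is therefore $1$ if $x$ is preferred, $-1$ if $y$ is preferred, and $0$ if $x=y$.

Let $\Gamma$ be the Gram matrix of $u_{x_1},\dots,u_{x_\ell},u'_{y_1},\dots,u'_{y_\ell}$, averaged over participants. Then $X^*=(I+\Gamma/h)/2$ has the required entries, and $X^*\succeq I/2$. ∎

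LEMMA 1.5. *If $X$ maximizes the determinant on a convex set $\mathcal K\subseteq\mathcal X$, then for all $X'\in\mathcal K$ and all indices $a,b$,*
$$(X(a,b)-X'(a,b))^2\le6(\ln\det X-\ln\det X').$$

PROOF. Let $H=X^{-1/2}(X'-X)X^{-1/2}$, with eigenvalues $\lambda_t>-1$. Optimality gives $\operatorname{tr}H\le0$, so
$$\ln\det X-\ln\det X'\ge\sum_t\big(\lambda_t-\ln(1+\lambda_t)\big).$$
Let $z=|X(a,b)-X'(a,b)|\le2$. The columns of $X^{1/2}$ are unit vectors, so some $|\lambda_t|\ge z$. Every term of the sum is nonnegative, and that term is at least $z-\ln(1+z)\ge z^2/6$. ∎

Write $\Lambda_\epsilon(x)=\frac1m\sum_y\phi_\epsilon(r_x(y)-w(x,y))$.

LEMMA 1.6. *In each round, conditionally on earlier rounds, the average of $\Lambda_{\epsilon/2}(x)$ over $x\in R$ has expectation at most $\theta/100$.*

PROOF. Condition on the complete rankings of all panel members, which are independent of the reference ideas. Panels are assigned by list position. So $a_\alpha(y)$ is a fixed function of $(\alpha,x_\alpha,y)$, and $b_\beta(x)$ is a fixed function of $(\beta,x,y_\beta)$.

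The constraints (2) involve neither $x_i$ nor $y_j$. Substituting $(x_i,y_j)$ for a uniform pair $(x,y)\in R\times C$ therefore does not change the distribution of the prediction error. Removing the conditioning, the quantity to be bounded equals
$$\mathbb E\ \frac1{\ell^2}\sum_{i,j}\phi_{\epsilon/2}\big(\mathrm{Predict}_{i,j}(x_i,y_j)-w(x_i,y_j)\big).\tag{3}$$

Except with probability $\theta/1000$, all $2\ell^2$ measurements $a_\alpha(y_\beta)$ and $b_\beta(x_\alpha)$ are accurate to within $\eta$. The exceptional event contributes at most $4\theta/1000$ to (3). Assume that it does not occur.

Let $\mathcal K_{i,j}$ be the set defined by (2) when $(x,y)=(x_i,y_j)$. List these sets in lexicographic order, followed by a final set $\mathcal K_{\ell+1,1}$ defined in the same way. All of them contain $X^*$.

The sequence is decreasing. Within a row, this is because constraints are only added. On passing to the next row, each $b$-constraint is replaced by an $a$-constraint, which implies it because the two measurements differ by at most $2\eta$.

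Let $X$ be the maximizer for $\mathcal K_{i,j}$, and let $X'$ be the maximizer for the next set. That set constrains entry $[i,j]$, so $|X'[i,j]-w(x_i,y_j)|\le5\eta=\epsilon/2$. By Lemma 1.5, the $(i,j)$ term of the sum in (3) is at most
$$(X[i,j]-X'[i,j])^2\le24h^2(\ln\det X-\ln\det X').$$
These bounds telescope. Determinants in $\mathcal X$ are at most $1$ by Hadamard's inequality, and the last maximum is at least $\det X^*\ge4^{-\ell}$. The sum is thus at most $34h^2\ell$. Hence (3) is at most $34h^2/\ell+4\theta/1000\le\theta/100$. ∎

PROOF OF THEOREM 1.1. Consider one trial for $x$. With probability at least $0.99$, all its measurements are accurate to within $\epsilon/4$. The trial statistic then lies between the sample averages of $\phi_\epsilon$ and $\phi_{\epsilon/2}$ of the true errors.

If $\Lambda_{\epsilon/2}(x)\le\theta/20$, Markov's inequality shows that the trial fails with probability at most $0.11$. If $\Lambda_\epsilon(x)>\theta$, each sampled loss lies in $[0,4]$ and so has variance at most $4\Lambda_\epsilon(x)$. Chebyshev's inequality then shows that the trial passes with probability at most $16/(\ell\theta)+0.01\le0.11$. Taking a majority reduces both error probabilities to $\delta/(10m)$.

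By Lemma 1.6, the expected fraction of $x\in R$ with $\Lambda_{\epsilon/2}(x)>\theta/20$ is at most $1/5$. Each round therefore at least halves the expected size of $R$. There are $O(\log m)$ rounds and at most $2m$ tests in expectation. So, with probability at least $1-\delta$, every row that passes has $\Lambda_\epsilon(x)\le\theta$.

In that case $w$ is feasible in the last step. The stated accuracy follows from $\phi_{2\epsilon}(z+z')\le2\phi_\epsilon(z)+2\phi_\epsilon(z')$.

In one round, measuring takes $O(q\lceil\ell/k\rceil m/k)$ tasks, and testing takes $O(q\lceil\ell/k\rceil\lceil|R|/k\rceil\log(m/\delta))$ tasks. Summing over rounds gives the stated count. Each optimization is a convex program of polynomial size, which can be solved to any desired precision in polynomial time. ∎

## 2. THE VALUE OF PARTIAL RANKINGS

We now show that no procedure can learn the table substantially faster. In this section an electorate is a distribution over rankings, which a large finite electorate approximates arbitrarily well. The ideas in each task may depend on all earlier answers.

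THEOREM 2.1. *Let $m^{-1/2}\le\epsilon\le1/13$ and $0\le s\le m/100$. Suppose that a procedure uses at most $N$ tasks of size $k$ and, on every electorate, returns an $(\epsilon,s)$-accurate table with probability at least $9/10$. Then $N$ is at least a constant times (1).*

PROOF. *The first term.* Split the ideas into halves $A$ and $B$, and give each $x\in A$ a hidden uniform sign. Each participant independently places $x$ above all of $B$ with probability $\frac12\pm2\epsilon$, according to that sign, and below all of $B$ otherwise. All remaining comparisons follow a fixed order.

An $(\epsilon,s)$-accurate table reveals every sign. Each task containing $x$ adds $O(\epsilon^2)$ to the Kullback–Leibler divergence between its two signs, and an average $x$ is shown $O(Nk/m)$ times. Pinsker's inequality gives $N=\Omega(m/(k\epsilon^2))$.

*The second term.* Put
$$d=\lfloor(13\epsilon)^{-2}\rfloor,\qquad L=\lfloor m/(2d+41s)\rfloor,\qquad t=\lfloor m/(2dL)\rfloor.$$
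Then $d\ge1$, $L\ge2$ and $t\ge m/(4dL)$. Let $B$ consist of $dL$ cells of $t$ ideas each, indexed by $(g,c)\in[d]\times[L]$. Let $B_g$ be the union of the cells with first index $g$. Let $A$ be the remaining ideas, of which there are at least $m/2$.

For each $x\in A$ and $g\in[d]$, independently choose a hidden value $\pi(x,g)$. It is $0$ with probability $1/2$, and otherwise uniform in $[L]$.

Each participant draws independent standard normal variables $Z_{g,c}$, $Z^x_{g,0}$ and $W_z$, and we write $Z^x_{g,c}=Z_{g,c}$ for $c\ne0$. The participant gives the scores
$$G_y=Z_{g,c}+W_y\quad(y\text{ in cell }(g,c)),\qquad G_x=d^{-1/2}\sum_gZ^x_{g,\pi(x,g)}+W_x\quad(x\in A).$$
The ballot has four tiers, each in a fixed order. From top to bottom they are the positive ideas of $A$, the positive ideas of $B$, the rest of $A$, and the rest of $B$.

Thus $y\in B$ beats $x\in A$ exactly when $G_y>0\ge G_x$. If the two scores have correlation $\rho$, then $w(x,y)=\frac12+\frac1\pi\arcsin\rho$. All scores have variance $2$. So the margin is at least $\frac12+\Delta$ on the cell $(g,\pi(x,g))$, where $\Delta=1/(2\pi\sqrt d)>2\epsilon$, and it is exactly $\frac12$ on the other cells of $B_g$.

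Given the output table, let $\hat\pi(x,g)\in[L]$ be a cell of $B_g$ with the most entries of row $x$ estimated at $\frac12+\frac\Delta2$ or above. Call $(x,g)$ *missed* if $\pi(x,g)\ne0$ and $\hat\pi(x,g)\ne\pi(x,g)$. In that case at least $t$ entries of row $x$ in these two cells err by more than $\epsilon$.

We bound the information in a task even when it reveals the scores of the set $S$ that it shows. All covariance matrices here are at least $I$. For two such matrices, the sum of the Gaussian divergences in the two directions is
$$\tfrac12\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$
Changing $\pi(x,g)$ from $0$ to $c$ changes only the covariances of $x$. It adds $d^{-1/2}$ for each idea in cell $(g,c)$, and $1/d$ for each other $x'\in A$ with $\pi(x',g)=c$. Summed over $c$, the divergence of one task is therefore at most
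$$\mathbf 1[x\in S]\,\big(|S\cap B_g|/d+k/d^2\big).$$
Let $T(x,g)$ be the sum of this quantity over all tasks. We always have $\sum_{x,g}T(x,g)\le2Nk^2/d$.

Let $P_c$ be the joint law of the transcript and the other hidden values, given $\pi(x,g)=c$. By the chain rule,
$$\kappa(x,g):=\frac1L\sum_{c=1}^L\mathrm{KL}(P_0\|P_c)\le\frac{\mathbb E[T(x,g)\mid\pi(x,g)=0]}L\le\frac{2\,\mathbb E\,T(x,g)}L.$$
Suppose that $N\le d^2Lm/(400k^2)$. Then the average of $\kappa(x,g)$ is at most $8Nk^2/(d^2Lm)\le1/50$. Pinsker's and Jensen's inequalities give
$$\Pr[\hat\pi(x,g)=\pi(x,g)\mid\pi(x,g)\ne0]\le1/L+\sqrt{\kappa(x,g)/2}.$$
The expected fraction of missed pairs is thus at least $\frac12(1-\frac12-\frac1{10})=\frac15$.

Consequently, with probability at least $1/9$, at least a tenth of the pairs are missed. Some row then has at least $dt/10\ge m/(40L)>s$ errors, contradicting the assumed success probability. Therefore
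$$N>\frac{d^2Lm}{400k^2}=\Omega\!\left(\frac{m^2}{k^2\epsilon^2(1+s\epsilon^2)}\right).\qquad∎$$

A table whose rows have mean absolute error $O(\epsilon)$ is $(O(\epsilon),m/100)$-accurate. So, for $\epsilon$ between $m^{-1/2}$ and a small constant, the table behind Corollary 1.2 requires $\Omega(\frac m{k\epsilon^2}+\frac m{k^2\epsilon^4})$ tasks. Counting a ranking as $\binom k2$ effective comparisons is thus correct, up to logarithmic factors, as long as $k\le1/\epsilon^2$. This lower bound concerns the table; an individual rule, such as Borda, can be cheaper.

## 3. FURTHER LIMITS ON ELICITATION

*The need for adaptivity.* The Borda algorithm of Lee et al. samples pairs uniformly. No such fixed scheme can replace Algorithm 1.

PROPOSITION 3.1. *If $k=2$ and the pairs are chosen in advance, possibly at random, then finding a $(1/3,m/100)$-accurate table with probability $2/3$ requires $\Omega(m^2)$ tasks.*

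PROOF. With at most $m^2/100$ tasks, some idea $x$ appears in at most $m/50$ of them in expectation. Split the other ideas into $U$ and $U'$ by hidden fair coins. Half of the participants report $U\succ x\succ U'$, and half report $x\succ U'\succ U$. Each shuffles $U$ and $U'$ uniformly.

Every comparison without $x$ is a fair coin, while $w(x,y)$ is $0$ on $U$ and $1$ on $U'$. With probability at least $1/2$, at most $m/25$ ideas are compared with $x$. The remaining entries of its row are then independent fair bits given the answers. With high probability, about half of them or more are misestimated by at least $1/2$. ∎

*Transitive changes.* Some rules depend on a few individual margins, and for them an $\epsilon$-outcome is a weak guarantee. Call an $\epsilon$-winner *transitive* if each participant's altered comparisons can be taken to form a ranking.

We consider three such rules. Maximin maximizes $\min_{y\ne x}w(x,y)$. Ranked pairs locks in ordered pairs by decreasing margin, skipping those that would create a cycle, and elects the top idea. Schulze elects an $x$ with $p(x,y)\ge p(y,x)$ for all $y$, where $p(x,y)$ is the largest minimum margin along a path from $x$ to $y$.

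THEOREM 3.2. *The following hold for each of these three rules, with $K$ a sufficiently large constant.*

*(a) Let $\epsilon=10^{-6}$ and $n\ge K\log m$. Suppose that a fully adaptive procedure asks each participant at most $k$ comparisons and finds a transitive $\epsilon$-winner with probability $2/3$ on every profile. Then $nk^2=\Omega(m^2)$.*

*(b) Let $\epsilon\le1/2$ and $n\ge K\epsilon^{-1}\log m$. Then $O(\frac{m^2}{k^2\epsilon^2}\log\frac m\delta)$ tasks of size $k$ find a transitive $\epsilon$-winner with probability at least $1-\delta$. The change can be confined to $\epsilon n$ ballots.*

PROOF OF (a). We may assume that $m$ is large. Arrange the ideas on a hidden, uniformly random directed path.

Each participant independently gives every idea a fair bit, and *links* each path edge $x\to y$ whose ends have bits $1$ and $0$. No idea lies on two links. The participant ranks ideas by scores $u(x)$ that are uniform in $[0,1)$. These scores are independent, except that $u(y)=u(x)-\frac13\bmod1$ on each link. The expected margin is $\frac14\cdot\frac13=\frac1{12}$ on path edges, and $0$ between nonadjacent ideas.

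We first show that the source of the path is the only possible answer. Put $\gamma=10^{-3}$. Two ideas have scores within $2\gamma$ with probability at most $4\gamma$. By concentration of the number of scores between them, their positions differ by less than $\gamma m$ with probability at most $5\gamma$. By Hoeffding's inequality, with probability at least $0.99$, every pair is this close on at most $6\gamma n$ ballots, and every margin is within $0.02$ of its expectation.

To reverse $x$ and $y$ in a ranking, every idea between them must change order with one of them. A permitted change therefore reverses the pair on at most $2\epsilon n/\gamma=2\gamma n$ of the other ballots. Its margin moves by at most $16\gamma$. So, after any permitted change, path edges have margin above $1/24$ and all other ordered pairs have margin below $1/24$. All three rules then elect the source.

Next, we simulate the procedure using queries of the form "is $x\to y$ a path edge?" When a participant first sees an idea, query it in both directions against the ideas that this participant has already seen, and draw its bit. If it is linked to one of them, its score is determined. Otherwise draw a fresh uniform score. This reproduces the answers exactly and takes at most $Q=4nk^2$ queries.

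It remains to show that finding the source takes $\Omega(m^2)$ queries. Fix the randomness of the simulation, and assume that it makes exactly $Q$ distinct queries. Generate the path by deleting a uniform edge from a uniform directed Hamiltonian cycle.

Run the simulation on the cycle itself, and let $Y$ be the set of edges that it finds. Unless the deleted edge is in $Y$, the run on the path is identical. The success probability is therefore at most $(\mathbb E|Y|+1)/m$.

Let $j=\lceil m/4\rceil$. The times of the first $j$ positive answers determine those $j$ edges, and at most $(m-1-j)!$ cycles contain them. Hence
$$\Pr[|Y|\ge j]\le\binom Qj\frac{(m-1-j)!}{(m-1)!}\le\Big(\frac{8eQ}{m^2}\Big)^j.$$
If $Q\le m^2/(16e)$, the success probability is at most $1/4+o(1)$, a contradiction. ∎

PROOF OF (b). Measure a table $\hat w$ whose entries are all within $\epsilon/16$ of $w$, and return its winner $x$. We show that replacing at most $\epsilon n$ ballots makes $x$ the true winner.

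By Hoeffding's inequality for sampling without replacement, some set $S$ of $2\lfloor\epsilon n/2\rfloor$ participants has all its margins within $1/8$ of $w$. Put $\beta=|S|/n$ and $\beta'=\beta/(1-\beta)\ge\epsilon/2$. Replace the ballots of $S$ by ballots with table $u$. The new table, divided by $1-\beta$, is $\hat w+\beta'(u+e)$, where the entries of $e$ are at most $1/4$ in absolute value. All three rules are invariant under scaling.

For maximin, put $x$ first on every new ballot. Order the other ideas one way on half of these ballots and in reverse on the other half. The score of $x$ rises by at least $3\beta'/4$, and no other score rises by more than $\beta'/4$.

For the other two rules, use copies of one ranking $\sigma$. Margins pointing forward in $\sigma$ then strictly rise, and those pointing backward strictly fall.

For ranked pairs, let $\sigma$ be its ranking on $\hat w$. Each backward pair $(z,y)$ was blocked by a forward path from $y$ to $z$ with margins at least $\hat w(z,y)$. That path now comes strictly earlier in the order of margins. By induction, exactly the forward pairs are locked.

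For Schulze, compute $p$ on $\hat w$. Put $x$ first and order the other ideas by decreasing $p(y,x)$. Consider a level set $\{y:p(y,x)=\lambda\}$. Each of its members is reached from $x$ by a path with margins at least $\lambda$, and every idea on that path lies in this level or an earlier one. Order the level by breadth-first search from the earlier ideas along margins at least $\lambda$. Each member $y$ then has a forward path from $x$ with margins at least $\lambda$.

Conversely, every path from $y$ to $x$ must enter the set of ideas preceding its level. It does so by a backward edge of margin at most $\lambda$, since otherwise the tail of that edge would lie in an earlier level. After the change, $p(x,y)>\lambda>p(y,x)$, so $x$ is the winner. ∎

In summary, a crowd can reveal almost all of every idea's pairwise record with logarithmic effort per person, whatever its preferences and whichever pairwise rule is chosen afterwards. For fixed $\epsilon$ and one task per idea, allowing $s\ge1$ exceptions per idea calls for rankings of about $\sqrt{m/s}$ ideas. Maximin, Schulze and ranked pairs sit at the expensive end of this range once the altered ballots must be transitive. These results are asymptotic, and the constants needed in practice remain to be measured.
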